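# A tight linear bound for greedy metric matchings with random arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the greedy algorithm for online metric minimum bipartite matching when $n$ requests arrive in uniformly random order. We show that its worst-case competitive ratio over all metric spaces is $\Theta(n)$. This closes the gap between the known upper bound of $n$ and the known lower bound of $\Omega(n/\sqrt{\log n})$. More precisely, when each request breaks ties in a fixed order, the ratio is $(\alpha+o(1))n$ for a constant $0<\alpha\le 11/12$. The lower bound holds even for instances without ties.

*Keywords:* Random arrival, Matching, Greedy algorithm, Random serial dictatorship

## 1. Introduction

An instance of online metric matching consists of $n$ servers and $n$ requests in a metric space $(X,d)$, several of which may share a location. The servers are known from the start and the requests appear one at a time. Each request must be given an unused server on arrival and pays the distance to it. The total payment is compared with the cost $\mathsf{OPT}$ of a cheapest perfect matching.

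The greedy algorithm gives each request a nearest unused server, and so describes what happens when requests choose for themselves. For adversarial orders its competitive ratio is $2^n-1$ [5]. Gairing and Klimm [4] showed that a uniformly random order reduces the ratio to at most $n$, and they gave a lower bound of about $n^{0.292}$. Charikar et al. [3] recently raised the lower bound to $\Omega(n/\sqrt{\log n})$. These results leave open whether the ratio is linear or $o(n)$.

We assume that each request has a fixed strict ranking of the servers that is consistent with its distances, and that greedy follows these rankings. Let $\rho_n$ be the least number such that, on every instance with $n$ requests arriving in uniformly random order, the expected cost of greedy is at most $\rho_n\mathsf{OPT}$.

Forbidding ties does not change $\rho_n$. To see this, regard all requests and servers as distinct points and increase each pairwise distance by an amount in $[\delta,2\delta]$. This always yields a metric. If the amounts increase strictly along the ranking of each request, then the ties disappear and greedy makes the same choices. Now let $\delta\to0$.

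### 1.1. Our results

Our main result is that $\rho_n\ge cn$ for an absolute constant $c>0$ and all $n$ (Theorem 2). Hence $\rho_n=\Theta(n)$. We also improve the upper bound from $n$ to $(11n-1)/12$ for $n\ge3$, which is exact for $n=3$, and show that $(\rho_n+1)/(n+1)$ is non-increasing (Theorem 1). Together these results give

$$\rho_n=(\alpha+o(1))\,n\qquad\text{for some }\alpha\in(0,11/12].$$

The constant $c$ that we obtain is very small, and we do not determine $\alpha$. Our lower bound uses general finite metrics and gives no new lower bound for the line.

### 1.2. Related work

Kalyanasundaram and Pruhs [5] and Khuller et al. [6] introduced the problem and showed that $2n-1$ is the best deterministic ratio for adversarial orders. For random orders, Raghvendra [7] showed that the best ratio is $\Theta(\log n)$, attained by an algorithm that is not greedy.

Greedy with random arrivals is the mechanism known as random serial dictatorship [1], and $\rho_n$ is its metric distortion. In that language, Caragiannis et al. [2] proved the upper bound $n$ and a polynomial lower bound. Their induction step is the first step in our proof of Theorem 1. The lower bounds in [2,4] adapt the doubling cascade of [5]: a displaced request takes the server of another request, which is then twice as far from the server left over.

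The closest work to ours is that of Charikar et al. [3]. They let the cascade branch through a grid of locations, prune the locations that contribute little, and analyse the process with independent arrival times and deadlines for the servers. We use these ideas too, and Lemma 4 is a version of their pruned cascade.

Our additional ingredient is a way to merge cascades. Displaced requests take the leftover servers of other cascades, so that the lengths add up. We time these merges so that almost no cost is lost (Lemma 5), and we alternate pruning and merging in phases of geometrically decreasing length. Chaining copies of a bad instance is reminiscent of the lower bound of Reingold and Tarjan [8] for offline greedy matching.

## 2. Upper bound on the competitive ratio of the greedy algorithm

We begin with the upper bound, since its monotonicity statement is used again in Section 3.

**Theorem 1.** *In the random order model with fixed rankings, the sequence $(\rho_n+1)/(n+1)$ is non-increasing and $\rho_3=8/3$. In particular, $\rho_n\le(11n-1)/12$ for all $n\ge3$.*

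**Proof.** Fix an optimal matching that assigns $r_i$ to $s_i$ at cost $w_i$. Suppose that $r_i$ arrives first and takes $s_j$. It pays at most $w_i$. If $j\ne i$, then $d(r_j,s_i)\le w_j+2w_i$. So in every case the remaining instance has a matching of cost at most $\mathsf{OPT}+w_i$. Averaging over $i$, as in [2], gives

$$\rho_n\le \frac1n+\Big(1+\frac1n\Big)\rho_{n-1},$$

which is the claimed monotonicity.

For $\rho_3\ge8/3$, place servers at $0,2,4$ and requests at $1,2,4$ on the line, and break ties to the right. Then $\mathsf{OPT}=1$ and the six orders cost $7,3,3,1,1,1$.

It remains to show that for $n=3$ the total cost $T$ of the six orders is at most $16\,\mathsf{OPT}$. We use the standard fact that some order produces an optimal matching (cf. [1]). Indeed, take an optimal matching with the least sum of ranks. Some request holds its favourite server, since otherwise trading along a cycle of favourites would lower the ranks without raising the cost. Let this request arrive first and repeat with the rest.

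Let $w_i$ and $s_i$ now refer to this matching. If the three favourites are distinct, all orders produce it. If they all coincide, then $d(r_i,s_j)\le w_i+2w_j$ for all $i,j$. Every matching then costs at most $3\,\mathsf{OPT}$, and $T\le(1+5\cdot3)\mathsf{OPT}$.

Otherwise, say that $r_1,r_2$ have favourite $x$, that $r_3$ has favourite $y$, and that $z$ is the third server. Listing the servers of $r_1,r_2,r_3$, let

$$M_1=(x,z,y),\quad M_2=(z,x,y),\quad M_3=(x,y,z),\quad M_4=(y,x,z).$$

The four orders in which $r_3$ is not last produce $M_1$ twice and $M_2$ twice. The order $(r_1,r_2,r_3)$ produces $M_1$ or $M_3$, and the order $(r_2,r_1,r_3)$ produces $M_2$ or $M_4$. By symmetry, we may assume that our optimal matching is $M_3$ or $M_1$.

If it is $M_3$, then $d(r_2,x)\le w_2$ and $d(r_3,y)\le w_3$, so $d(x,y)\le2w_2$ and $d(y,z)\le2w_3$. Each of the four matchings therefore costs at most $w_1+3w_2+3w_3$, and again $T\le(1+5\cdot3)\mathsf{OPT}$.

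If it is $M_1$, then $d(r_2,x)\le w_2$ and $d(r_1,z)\le w_1+2w_2$, so $M_2$ costs at most $3\,\mathsf{OPT}$. If $M_4$ is produced, then $d(r_1,y)\le d(r_1,z)$. In that case $d(y,z)\le2w_1+4w_2$, and $M_4$ costs at most

$$w_1+3w_2+w_3+d(y,z)\le7\,\mathsf{OPT}.$$

Thus $T\le(3+2\cdot3+7)\mathsf{OPT}$ if $M_3$ is not produced. If $M_3$ is produced, then $d(r_2,y)\le w_2$ and $d(y,z)\le2w_2$. Now $M_3$ costs at most $3\,\mathsf{OPT}$, and $M_4$, if produced, costs at most $5\,\mathsf{OPT}$. Hence $T\le(2+2\cdot3+3+5)\mathsf{OPT}$. □

## 3. Lower bound on the competitive ratio of the greedy algorithm

We now show that the linear upper bound is tight up to a constant factor.

**Theorem 2.** *There is a constant $c>0$ such that, in the random order model on general metric spaces, $\rho_n\ge cn$ for all $n$.*

We generate the random order by giving the requests independent exponential arrival times with mean $1$. Our instances make greedy pay about $e^t\mathsf{OPT}$ for the requests that arrive after some time $t$. The expected number of these requests is $ne^{-t}$, so the task is to make this number constant.

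### 3.1. Rooted instances

A *rooted instance* $I$ is an instance in a finite metric space with a distinguished point $o$, the *root*, and a *time* $t(I)\ge0$. Its *size* $n(I)$ is the number of requests, which equals the number of servers. Servers located at $o$ are *root servers*. The *height* of a point $x$ is $h_I(x)=d(x,o)$.

There are two basic rooted instances, both with time $0$. A *seed* has all its servers at the root and all its requests at one point at distance $1$ from the root. A *filler* has all its servers and requests at the root. All other rooted instances are built from these by two operations.

* **Union.** Take copies of a rooted instance that is not a filler and identify their roots. The time is unchanged.
* **Extension with step $\varepsilon\in(0,1/2]$.** Take a *host* $I$ that is not a filler, and disjoint non-empty sets $C_1,\dots,C_k$ of its requests, called *blocks*. For each $j$ take a separate rooted instance $F_j$, the *guest* of $C_j$, with
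$$n(F_j)=\varepsilon|C_j|\qquad\text{and}\qquad t(F_j)\le t(I).$$
Join each $r\in C_j$ to the root $o_j$ of $F_j$ by an edge of length $h_I(r)$. The result has the root of $I$ and time $t(I)+\varepsilon$. We call $(C_j,F_j)$ an *attachment* with *window* $(t(I),t(I)+\varepsilon]$.

In both cases distances are given by shortest paths. We write $u_j=\min_{r\in C_j}h_I(r)$. A *part* of a rooted instance is any of the instances used along the way to build it, with different copies counted separately.

**Lemma 1.** *Both operations preserve the distances within each part. In an extension, $d(r,o_j)=h_I(r)$ for $r\in C_j$, and all heights in $F_j$ increase by $2u_j>0$. If a request $r$ belongs to a part $P$ and a server $s$ does not, then $d(r,s)\ge h_P(r)$, and the inequality is strict if $P$ is a guest.*

**Proof.** By induction, the requests of every instance other than a filler have positive height, so all new edges have positive length.

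Consider first a single operation and its immediate parts. The claims are clear for a union. In an extension, a detour from $r\in C_j$ to $r'\in C_j$ through $o_j$ has length at least $h_I(r)+h_I(r')\ge d(r,r')$. A path that leaves $F_j$ can return only through $o_j$. So distances are preserved.

A path from $x\in I$ into $F_j$ enters through some $r\in C_j$ and has length at least $d(x,r)+h_I(r)\ge h_I(x)$. This proves the inequality for $P=I$ and the formula for $d(r,o_j)$. Taking $x=o$ gives $d(o,o_j)=2u_j$. A path that leaves $F_j$ passes through $o_j$ and then uses an edge of positive length, which gives the strict inequality for $P=F_j$.

For a general part $P$, apply these facts to the operation that first brings $r$ and $s$ together. The claim follows because heights never decrease, and those of a guest increase strictly when it is attached. □

For $q>0$ let $H_q(I)=\sum_r h_I(r)^q$, where the sum is over the requests, and let $H=H_1$. Let $w(I)\ge\mathsf{OPT}$ be the cost of matching every request within its own seed or filler. If $I$ is not a filler, we define its *load*, *efficiency* and *spread* by

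$$K(I)=n(I)e^{-t(I)},\qquad \eta(I)=\frac{H(I)}{e^{2t(I)}w(I)},\qquad Q(I)=\frac{H_{3/2}(I)\,n(I)^{1/2}}{H(I)^{3/2}}.$$

These do not change when all lengths are scaled, and $Q(I)\ge1$ by Jensen's inequality. The *risk* of $I$ is

$$\varphi(I)=\sum\exp\big(-\varepsilon^2n(F)e^{-t}/50\big).$$

Here the sum is over all attachments $(C,F)$ in $I$ and its parts, and $(t,t+\varepsilon]$ is the window of the attachment.

**Lemma 2.** *For every rooted instance $I$ other than a filler, there are rankings under which the expected cost of greedy is at least*

$$(1-\varphi(I))\,\eta(I)\,\frac{n(I)}{K(I)}\,w(I).$$

**Proof.** Among equidistant servers, a request $r$ ranks first the root servers of the guests attached to blocks that contain $r$, with earlier windows first. Other ties are broken in any fixed way.

For an attachment $(C,F)$ with window $(t,t+\varepsilon]$, let $U$ be the number of requests of $C$ that arrive in the window. Let $V$ be the number of requests of $F$ that arrive after it. The attachment *fails* if $U<V$.

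We claim that if no attachment fails, then the root servers of every guest are used by the end of its window. We use induction on the end of the window. Let $P$ be the host of $(C,F)$, and suppose that a root server of $F$ is still unused at time $t+\varepsilon$.

Every non-root server of $P$ is a root server of a guest whose window ends by time $t$, so it is used by then. By Lemma 1 and the tie-breaking rule, each $r\in C$ prefers the root servers of $F$ to all other servers that remain. So $U$ requests of $C$ take servers of $F$ during the window. By the strict inequality in Lemma 1, the $n(F)-V$ requests of $F$ that arrive by time $t+\varepsilon$ also take servers of $F$. Since $U\ge V$, all $n(F)$ servers of $F$ are used. This contradiction proves the claim.

The variables $U$ and $V$ are independent and binomial. Their means are $\mu=\mathbf E V=n(F)e^{-t-\varepsilon}$ and $\nu=\mathbf EU=\mu(e^\varepsilon-1)/\varepsilon\ge(1+\varepsilon/2)\mu$. With $z=\sqrt{\nu/\mu}\ge1+\varepsilon/5$ we get

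$$\Pr(U\le V)\le\mathbf E z^{V-U}\le e^{\mu(z-1)+\nu(1/z-1)}=e^{-\mu(z-1)^2}\le e^{-\varepsilon^2n(F)e^{-t}/50}.$$

Now fix a request $r$ and condition on its arrival after $t(I)$. We can realise this conditioning by resampling only the arrival time of $r$, which changes each $U-V$ by at most $1$. The conditional probability that an attachment fails is therefore at most the unconditional probability that $U\le V$.

So with conditional probability at least $1-\varphi(I)$, only root servers of $I$ remain when $r$ arrives, and $r$ pays $h_I(r)$. Summing over $r$, the expected cost is at least $(1-\varphi(I))e^{-t(I)}H(I)$, which is the stated quantity. □

### 3.2. Reducing the load

By Lemma 2, we need large instances with bounded load, efficiency bounded away from $0$, and small risk. We obtain them by iterating the following lemma.

**Lemma 3.** *There are constants $Q_0\ge1$ and $a_*$ with the following property. Let $I$ be a rooted instance other than a filler, with $Q(I)\le Q_0$ and $a=\lceil\ln K(I)\rceil\ge a_*$. Then there is a rooted instance $I'$ that has $I$ as a part and satisfies*

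$$Q(I')\le Q_0,\qquad K(I')\le e^{a/4},\qquad \eta(I')\ge(1-9/a)\,\eta(I),\qquad \varphi(I')\le e^a\big(\varphi(I)+e^{-3a}\big).$$

The proof has two stages. Pruning lowers the load but spreads the heights over many scales. Merging then brings the spread back to a constant and raises the load only slightly.

From now on $a$ is a sufficiently large integer, and

$$N=a^2,\qquad\varepsilon=1/N,\qquad M=N^3,\qquad B=a^{2/3},\qquad b(t)=N\lceil e^{t+a/10}\rceil\le e^{t+a/9}.$$

All new extensions have step $\varepsilon$. By Lemma 1, an extension $P'$ of a host $P$ satisfies

$$n(P')=n(P)+\varepsilon\sum_j|C_j|,\qquad H(P')=H(P)+\sum_jH(F_j)+2\varepsilon\sum_j|C_j|u_j.\tag{1}$$

In particular, an extension never increases the load. If all guests are fillers, then $w(P')=w(P)$ and

$$H_q(P')\le(1+2^q\varepsilon)H_q(P)\qquad\text{for all }q>0.\tag{2}$$

We always form blocks in the same way. We sort a set $A$ of requests by non-increasing height and cut it into consecutive blocks of a common size $b$, leaving out fewer than $b$ requests at the low end. Write $h(A)$ for the total height of $A$, and let $A^{\rm top}$ consist of its first $\min\{b,|A|\}$ requests. Since $|C_j|u_j$ is at least the total height of the next block, or of the remainder,

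$$\sum_j|C_j|u_j\ge h(A)-h(A^{\rm top}).\tag{3}$$

To *fill* $A$ in a host with time $t$ means to form blocks of size $b(t)$ in this way and to give each of them a filler of size $\varepsilon b(t)$ as its guest.

**Lemma 4 (Pruning).** *Fix $Q_0$ and let $a$ be sufficiently large. If $Q(I)\le Q_0$ and $\lceil\ln K(I)\rceil=a$, then $2a^3$ extensions, each of which fills a set of requests, turn $I$ into an instance $J$ with*

$$e^{a/5}\le K(J)\le e^{0.23a},\qquad Q(J)\le e^{2B},\qquad\eta(J)\ge(1-8/a)\,\eta(I).$$

**Proof.** Write $n=n(I)$ and $t=t(I)$, and scale lengths so that $H(I)=n$. Let $I_0=I$. For $0\le i<2a^3$, put $s=i\varepsilon$ and obtain $I_{i+1}$ from $I_i$ by filling

$$A_i=\{r:\ 4^se^{-B}\le h_{I_i}(r)\le4^se^{B}\}.$$

Let $J$ be the last instance. It has time $t+2a$.

We first bound the total height outside $A_i$. Let $\theta=a^{-1/2}$. We have $H_{1-\theta}(I)\le n$ by Jensen's inequality, and $H_{1+\theta}(I)\le(1+Q_0)n$ because $x^{1+\theta}\le1+x^{3/2}$. Moreover, $2^{1+x}\le2+x\ln4+x^2$ for $|x|\le1/2$. By (2), the requests outside $A_i$ have total height at most

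$$(4^se^{-B})^\theta H_{1-\theta}(I_i)+(4^se^B)^{-\theta}H_{1+\theta}(I_i)\le(2+Q_0)\,n\,e^{2s+\theta^2s-\theta B}\le(2+Q_0)\,n\,e^{2s+2-a^{1/6}}.$$

Let $\kappa=\ln4-1=0.386\ldots$. Since $e^t\le ne^{1-a}$ and $s\le2a$,

$$h(A_i^{\rm top})\le b(t+s)\,4^se^B\le ne^{2s}\exp\big(1+B-(8/9-2\kappa)a\big).$$

As $2\kappa<8/9$, these two bounds sum to at most $\varepsilon ne^{2s}$ for large $a$. Then (1) and (3) give

$$H(I_{i+1})\ge(1+2\varepsilon)H(I_i)-2\varepsilon^2ne^{2s}.$$

Put $y_i=H(I_i)/(ne^{2i\varepsilon})$. Then $y_0=1$, and $y_i\le1$ by (2). From $e^{-2\varepsilon}(1+2\varepsilon)\ge1-2\varepsilon^2$ we obtain $y_{i+1}\ge y_i-4\varepsilon^2$. Hence $H(J)\ge(1-8/a)ne^{4a}$, which is the bound on the efficiency.

Next let $D=4^{2a}$. We have $|A_i|\le H(I_i)/(4^se^{-B})\le ne^{4a+B}/D$. The requests added to $I$ have height at most $2De^B$ each, and their total height is $H(J)-n\ge ne^{4a}/2$. Together with (1), this gives

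$$\frac{ne^{4a-B}}{4D}\le n(J)\le\frac{3a\,ne^{4a+B}}{D}.$$

It follows that $\ln K(J)=(1-2\kappa)a+O(B)$. Since $1-2\kappa=0.227\ldots$, the bounds on the load hold.

Finally, $H_{3/2}(J)\le Q_0n+(2De^B)^{1/2}H(J)\le2(De^B)^{1/2}H(J)$ and $n(J)/H(J)\le6ae^B/D$. Thus $Q(J)\le2\sqrt{6a}\,e^B\le e^{2B}$. □

**Lemma 5 (Merging).** *There is an absolute constant $\gamma>0$ such that the following holds for all sufficiently large $a$. If $K(J)\ge e^{a/5}$ and $Q(J)\le e^{2B}$, then there is a rooted instance $G$ with*

$$K(J)\le K(G)\le MK(J),\qquad Q(G)\le0.99\,Q(J)+\gamma,\qquad\eta(G)\ge(1-\gamma\varepsilon)\,\eta(J).$$

*It is built from $J$ by one union and at most $2N$ different extensions. The instance $J$ and each of these extensions occur at most $2M$ times in $G$. In each of these extensions, the host $P$ has load at most $MK(J)$ and every guest has size at least $e^{t(P)+a/10}$.*

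**Proof.** Write $n=n(J)$, $t=t(J)$ and $Q=Q(J)$, and scale lengths so that $H(J)=n$. All constants hidden in $O(\cdot)$ are absolute. For $0\le s\le1$, the assumption on the load gives

$$b(t+s)\le ne^{1-4a/45}\le\varepsilon n.\tag{4}$$

*Construction.* Let $J_0=J$, and obtain $J_{i+1}$ from $J_i$ by filling the set of all its requests. Let $G_0$ be the union of $M$ copies of $J$, and put $m=N^2-2N$. For $0\le i<N$, obtain $G_{i+1}$ from $G_i$ by the following extension.

* Cut the lowest $mNn(J_i)$ requests into $m$ *large* blocks of size $Nn(J_i)$. Give each of them its own copy of $J_i$ as its guest.
* Fill the set of all other requests, which we call the *upper set*.

Let $G=G_N$, so that $t(G)=t+1$.

We check by induction that $G_i$ has enough requests. By (4), each earlier step leaves at most an $\varepsilon$-fraction of the requests outside all blocks. Also $n(J_i)\le(1+\varepsilon)^in$. Hence

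$$n(G_i)\ge(1+\varepsilon-\varepsilon^2)^iMn\ge(1-\varepsilon)Mn(J_i).$$

The large blocks need only $(1-2\varepsilon)Mn(J_i)$ requests. The upper set therefore has at least $N^2n(J_i)$ requests, which is $N$ times the size of a large block. In particular, each large block has total height at most $\varepsilon H(G_i)$.

The instance $G$ contains $M+Nm=2(1-\varepsilon)M$ copies of $J$, so $w(G)=(M+Nm)w(J)$. Since $Mn\le n(G)\le eMn$, the bounds on $K(G)$ hold. The claims about hosts and guests hold because extensions do not increase the load and $n(J_i)\ge n\ge e^{t+a/5}$.

*Upper bounds on the heights.* Put $\lambda=1+2^{3/2}\varepsilon$. By (1) and (2), for $i\le N$,

$$H(J_i)\le(1+2\varepsilon)^in,\qquad H_{3/2}(J_i)\le\lambda^iQn,\qquad H(G_i)\le(M+im)(1+2\varepsilon)^in\le2e^2Mn.$$

For $x,y\ge0$ we have

$$(x+y)^{3/2}=(x^2+y^2+2xy)^{3/4}\le x^{3/2}+y^{3/2}+1+2xy.$$

Apply this with $x=2u_j$ and with $y$ ranging over the heights of the requests in $J_i$. As $H(J_i)\le e^2n(J_i)$, the guest of a large block $C_j$ contributes to $H_{3/2}(G_{i+1})$ at most

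$$\varepsilon|C_j|(2u_j)^{3/2}+H_{3/2}(J_i)+\varepsilon|C_j|(1+4e^2u_j).$$

A filler contributes only the first term. Summing over all blocks gives

$$H_{3/2}(G_{i+1})\le\lambda H_{3/2}(G_i)+m\lambda^iQn+O(\varepsilon Mn).$$

Since $\lambda^N\le e^{2\sqrt2}$ and $M+Nm\le2M$, it follows that

$$H_{3/2}(G_i)\le\big(2e^{2\sqrt2}Q+O(1)\big)Mn\qquad\text{for }i\le N.\tag{5}$$

*Lower bounds on the heights.* By Hölder's inequality, a set of at most $b=b(t+i\varepsilon)$ requests has total height at most $b^{1/3}H_{3/2}^{2/3}$. This is $O((Q^2b/n)^{1/3})\,n$ in $J_i$ and $O((Q^2b/n)^{1/3})\,Mn$ in $G_i$. By (4) and $Q\le e^{2B}$, these quantities are at most $\varepsilon n\le\varepsilon H(J_i)$ and $\varepsilon Mn\le\varepsilon H(G_i)$, respectively.

Now apply (3) to $J_i$, to the upper set of $G_i$, and to the large blocks of $G_i$. With $\beta=1+2\varepsilon(1-2\varepsilon)$, equation (1) yields

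$$H(J_{i+1})\ge\beta H(J_i),\qquad H(G_{i+1})\ge\beta H(G_i)+mH(J_i).$$

Therefore

$$H(G)\ge(M+Nm)\beta^{N-1}n\ge(1-O(\varepsilon))\,2e^2Mn.\tag{6}$$

In particular, $\eta(G)/\eta(J)\ge e^{-2}\beta^{N-1}\ge1-O(\varepsilon)$.

*The spread.* Combining (5), (6) and $n(G)\le eMn$ gives

$$Q(G)\le(1+O(\varepsilon))\,\frac{2e^{2\sqrt2}\,e^{1/2}}{(2e^2)^{3/2}}\,Q+O(1).$$

The fraction equals $e^{2\sqrt2-5/2}/\sqrt2<0.983$. So $Q(G)\le0.99\,Q+O(1)$ for large $a$. □

**Proof of Lemma 3.** Let $Q_0=100\gamma+1$, with $\gamma$ from Lemma 5, and then choose $a_*$ sufficiently large. Apply Lemma 4 once and Lemma 5 a total of $L=\lceil200B\rceil$ times, always with the same $a$. Let $I'$ be the result.

We have $(2M)^L=\exp(O(a^{2/3}\ln a))\le e^{0.02a}$. So after pruning and after each merge, the load lies between $e^{a/5}$ and $e^{a/4}$. The spread stays at most $e^{2B}$, because $e^{2B}\ge100\gamma$. All applications of Lemma 5 are thus valid, and

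$$Q(I')\le0.99^Le^{2B}+100\gamma\le Q_0,\qquad\frac{\eta(I')}{\eta(I)}\ge1-\frac8a-\gamma L\varepsilon\ge1-\frac9a.$$

It remains to bound the risk. We used at most $2a^3+2NL\le3a^3$ different extensions. Each of them, and $I$ itself, occurs at most $(2M)^L\le e^a$ times in $I'$. In each of them, the host $P$ has load at most $e^a$ and every guest has size at least $e^{t(P)+a/10}$. Every block is larger than its guest, so each extension has at most $e^a$ attachments. Hence

$$\varphi(I')\le e^a\Big(\varphi(I)+3a^3e^a\exp\big(-e^{a/10}/(50a^4)\big)\Big)\le e^a\big(\varphi(I)+e^{-3a}\big).\qquad\square$$

### 3.3. Proof of Theorem 2

We may assume that $a_*\ge36$. Start with a seed of arbitrarily large size. It has efficiency $1$, spread $1$ and risk $0$. Apply Lemma 3 as long as $\lceil\ln K\rceil\ge a_*$. The successive parameters satisfy $a_{i+1}\le\lceil a_i/4\rceil\le a_i/2$, so the process stops after finitely many phases, with parameters $a_1>\dots>a_\ell\ge a_*$.

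The final instance $I$ is at least as large as the seed and has $K(I)\le e^{a_*}$. Moreover,

$$\eta(I)\ge1-\sum_{i=1}^\ell\frac9{a_i}\ge1-\frac{18}{a_*}\ge\frac12$$

and

$$\varphi(I)\le\sum_{i=1}^\ell e^{-3a_i}e^{a_i+\dots+a_\ell}\le\sum_{i=1}^\ell e^{-a_i}\le\frac12.$$

Since $w(I)$ is positive and at least $\mathsf{OPT}$, Lemma 2 shows that $\rho_n\ge e^{-a_*}n/4$ for infinitely many $n$.

By Theorem 1, the sequence $(\rho_n+1)/(n+1)$ is non-increasing and has a limit $\alpha\le11/12$. We have just shown that $\alpha\ge e^{-a_*}/4>0$. As $\rho_n\ge1$, every $n$ satisfies

$$2\rho_n\ge\rho_n+1\ge\alpha(n+1).$$

The theorem follows with $c=\alpha/2$. □
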